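\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Db}{\overline{\Delta}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\TS}{\mathrm{TS}}

\title{Thompson and Ensemble Sampling Compete with\\ Every Policy in Gaussian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble sampling was introduced with a guarantee relative to the regret that Thompson sampling actually incurs on the problem at hand. That guarantee was withdrawn, and its successors compare only with upper bounds that grow with the dimension. This paper proves problem-by-problem comparisons for every Gaussian prior, with any policy as the benchmark. If $n$ adaptively chosen exact linear measurements suffice to find an action with expected regret $\rho$, then Thompson sampling has Bayesian regret $\tilde O(\rho T+\sqrt{nT})$, whatever the dimension. Its average regret is at most about the square root of that of the Bayes-optimal policy, and the square root is sharp. With $K$ actions and $\tilde O(K/\epsilon^2)$ models, ensemble sampling obeys the same bounds up to $\epsilon$ per period, and it keeps up with Thompson sampling after a slowdown by $\tilde O(1/\epsilon^2)$. As an application, Thompson sampling has regret $\tilde O(\sqrt T)$ under Mat\'ern priors of every smoothness and dimension.
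\end{abstract}

\section{Introduction}

Thompson sampling \cite{thompson} selects each action with the posterior probability that it is optimal. Ensemble sampling, proposed by Lu and Van Roy \cite{lu}, replaces the posterior with a fixed collection of incrementally trained models. A user of either algorithm has a particular prior in mind and would like to know how much is lost on that prior, first by approximating Thompson sampling and then by using Thompson sampling at all.

Lu and Van Roy addressed the first loss. They stated that $\tilde O(K/\epsilon^2)$ models keep the per-period regret of ensemble sampling within $\epsilon$ of that of Thompson sampling, and they later withdrew the statement. Their argument shows that the two algorithms act similarly when given the same history, but each algorithm generates its own history. Subsequent analyses avoid comparing the two runs. Qin et al.\ \cite{qin} show that ensemble sampling approaches the Bayesian bound $\sqrt{NT\log K}$ known for Thompson sampling in dimension $N$, and a line of frequentist work \cite{janz24,lee,janz26,hwang} attains $\tilde O(N^{3/2}\sqrt T)$ with inflated perturbations. These bounds can greatly exceed the regret that Thompson sampling incurs.

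Less is known about the second loss. Bayesian bounds for Thompson sampling are usually stated in terms of the dimension, the number of actions, or the maximal information gain \cite{rvr14,rvr16,dong}. For independent arms, Sellke and Valiant \cite{sellke} prove that it makes at most twice as many mistakes as any other policy. With dependent arms, a policy can gain a great deal from actions that are informative but never optimal, and Thompson sampling ignores such actions. For non-Gaussian priors this can make it exponentially slower than the best policy \cite{rvr18}, and a related effect makes it asymptotically suboptimal in linear bandits \cite{lattimore}.

In this paper, we bound both losses for arbitrary Gaussian priors. Our main theorem replaces the dimension in the usual regret bound with the number of exact linear measurements that the best adaptive procedure needs to find a good action. It holds for any policy whose action probabilities stay near those of Thompson sampling along its own history. From the same argument we obtain a corrected form of the withdrawn guarantee and a sharp comparison with the Bayes-optimal policy. To our knowledge, no dimension-free comparison of either kind was available for general Gaussian priors.

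Our approach rests on a decoupling inequality: up to logarithmic factors, an adaptive experiment on a Gaussian vector learns no more about the reward of the optimal action than about the reward of an independent Thompson sample. Its proof combines conditionally independent copies, as in the theory of decoupling \cite{gine}, with Gaussian interpolation of the kind used to study near-maximizers \cite{chatterjee}. We then charge regret to the information gained about an auxiliary random variable, an idea from \cite{rvr16,dong}. Here that variable is the data collected by the benchmark in a separate run.

\section{Problem formulation}

We work with the linear bandit of \cite{lu}. A parameter $\theta\in\R^N$ has prior $N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$, and $\A\subset\R^N$ is a set of $K\ge2$ actions. In period $t=0,\dots,T-1$ the agent selects $A_t\in\A$ and observes $R_{t+1}=\theta^\top A_t+W_{t+1}$. The noise terms are independent $N(0,\sigma^2)$ variables with $\sigma>0$. A policy selects $A_t$ as a function of the history $H_t=(A_0,R_1,\dots,A_{t-1},R_t)$ and a private seed that is independent of $\theta$ and the noise. The posterior given $H_t$ is Gaussian, say $N(\mu_t,\Sigma_t)$, and conditioning on the seed does not change it.

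Let $A^*$ be the maximizer of $\theta^\top a$, which is almost surely unique. The conditional and Bayesian regret of a policy $\pi$ are
\[
\Reg(T,\pi,\theta)=\E\Big[\sum_{t=0}^{T-1}\theta^\top(A^*-A_t)\,\Big|\,\theta\Big],\qquad
\Reg(T,\pi)=\E[\Reg(T,\pi,\theta)],
\]
and $\Reg^*(T)=\inf_\pi\Reg(T,\pi)$ is the Bayes-optimal regret. As in \cite{lu}, the scale of the problem is set by $\Delta(\theta)=\max_{a,b\in\A}\theta^\top(a-b)$. We write
\[
\Db=\E[\Delta(\theta)],\qquad \ell=\log\big(2KT(1+\Db/\sigma)\big).
\]
The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors. In informal statements we take $\sigma$ and $\Db$ to be $\tilde O(1)$.

Two examples show how different the priors covered by this formulation can be.

\begin{example}\label{ex:ind}
{\bf (independent arms)} Let $\A$ be the standard basis of $\R^K$ and let $\Sigma_0$ be diagonal. No action carries information about another.
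\end{example}

\begin{example}\label{ex:gp}
{\bf (Mat\'ern process)} Let $f$ be a centered stationary Gaussian process on $\R^d$ with unit variance and spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$, where $\nu>0$. The agent selects points $x$ from a set $\X\subset[0,1)^d$ of size $K$, with mean reward $f(x)$. Here $\theta$ lists the values of $f$ on any finite superset of $\X$, and $\A$ consists of the basis vectors that correspond to $\X$.
\end{example}

\section{Algorithms}\label{se:alg}

Let $p_t(a)=\Pb(A^*=a\mid H_t)$ and $q_t(a)=\Pb(A_t=a\mid H_t)$. Thompson sampling, denoted $\pi^\TS$, has $q_t=p_t$. We call a policy \emph{$\eta$-accurate} if, on the histories that it generates itself,
\[
\E\big[d_{\rm TV}(q_t,p_t)^2\big]\le\eta^2\qquad\text{for all }t<T,
\]
where $d_{\rm TV}(q,p)=\frac12\sum_a|q(a)-p(a)|$.

Ensemble sampling, denoted $\pi^\ES$, starts from $M$ independent prior draws $\tilde\theta_{0,m}$ and maintains
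\[
\tilde\theta_{t,m}=\Sigma_t\Big(\Sigma_0^{-1}\tilde\theta_{0,m}+\sigma^{-2}\sum_{\tau<t}A_\tau(R_{\tau+1}+\tilde W_{\tau+1,m})\Big),
\]
where the $\tilde W_{\tau,m}$ are independent $N(0,\sigma^2)$ perturbations. In each period it acts greedily for a uniformly chosen model. It is $\eta$-accurate with
\begin{equation}\label{eq:eta}
\eta=\min\Bigg\{\sqrt{\frac{K\log(6TM)}{2M}},\ \frac TM\Bigg\}.
\end{equation}
The first bound follows from Pinsker's inequality and the estimate $\E[d_{\rm KL}(q_t\|p_t)]\le K\log(6(t+1)M)/M$, which Qin et al.\ \cite[Lemma 5]{qin} derive from the part of \cite{lu} that the erratum leaves intact. For the second, condition on $H_t$ and on the models selected so far. At least $M-t$ models have had no influence on the history, so each of them has conditional law $N(\mu_t,\Sigma_t)$. Hence $q_t\ge(1-t/M)p_t$.

We will compare these algorithms with the more powerful procedures of Algorithm \ref{alg:exp}, which we call \emph{experiments}. An experiment may measure any direction in $\R^N$, may do so without noise, and pays no regret while measuring. We require only that its number of measurements be bounded by some constant. Its \emph{size} is the expected number of measurements. The first $n$ periods of any policy form an experiment of size $n$.

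\begin{algorithm}[h]
\caption{Experiment}\label{alg:exp}
\begin{algorithmic}[1]
\STATE \textbf{Draw}: an independent seed
\FOR{$i=1,2,\dots$}
\STATE \textbf{Decide} from the seed and $Z_1,\dots,Z_{i-1}$: stop, or pick $x_i\in\R^N$ and $\sigma_i\ge0$
\STATE \textbf{Measure}: $Z_i=\theta^\top x_i+\sigma_i\zeta_i$, with a fresh $\zeta_i\sim N(0,1)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $\Ex$ both for an experiment and for its record, which consists of the seed and the measurements. Acting greedily after the experiment has expected regret
\[
\rho(\Ex)=\E\Big[\theta^\top A^*-\max_{a\in\A}\E[\theta\mid\Ex]^\top a\Big].
\]
Let $\rho_n$ be the infimum of $\rho(\Ex)$ over experiments of size at most $n$. This quantity depends only on the prior and the action set. Every policy has expected regret at least $\rho_t$ in period $t$.

\section{Analysis of Thompson and ensemble sampling for Gaussian priors}\label{se:theory}

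Our main result shows that the sequence $\rho_n$, which limits every policy, also bounds the regret of Thompson sampling ($\eta=0$) and of ensemble sampling ($\eta$ as in \eqref{eq:eta}).

\begin{thm}\label{thm:main}
For every $\eta$-accurate policy $\pi$ and every $n\ge1$,
\[
\Reg(T,\pi)\le C\Big(\ell\,\rho_nT+\ell^2\sigma\sqrt{nT}+\ell^4\Db\,n+\ell^{3/2}\eta\,\Db\,T\Big).
\]
\end{thm}

The policy knows neither $n$ nor the experiment, and the dimension does not appear. Since $\rho_N=0$, the choice $n=N$ recovers the usual $\sqrt{NT}$ rate up to logarithms. The scale of the prior then enters additively, a feature established for dimension-dependent bounds in \cite{zhu}. The theorem says much more when an adaptive search can find a good action without learning all of $\theta$.

To see how close it comes to the lower bound, let $n(\epsilon)$ be the least integer $n\ge1$ with $\rho_n\le\epsilon$. No policy has expected regret $\epsilon$ in any period $1\le t<n(\epsilon)$. Thompson sampling has average regret $\tilde O(\epsilon)$ after $n(\epsilon)/\epsilon^2$ periods. By \eqref{eq:eta}, so does ensemble sampling with $\tilde O(\min\{K/\epsilon^2,n(\epsilon)/\epsilon^3\})$ models.

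When the benchmark is itself a policy, it faces the same noise as the agent, and the polynomial dependence on $\sigma$ disappears.

\begin{thm}\label{thm:curve}
For every $\eta$-accurate policy $\pi$, every policy $\pi'$, and every integer $n\ge1$,
\[
\frac{\Reg(T,\pi)}{T}\le\kappa\,\frac{\Reg(n,\pi')}{n}+C\,\Db\Big(\ell^2\sqrt{\frac nT}+\ell^{3/2}\eta\Big),
\]
where $\kappa=1$ if $\pi'=\pi^\TS$, and $\kappa=28\ell$ otherwise.
\end{thm}

Take $\pi'=\pi^\TS$, $\epsilon\in(0,1)$, $L=C'\ell^4/\epsilon^2$ and $n=\lceil T/L\rceil$, with $C'$ a large universal constant. If $T\ge L$ and $M/\log(6TM)\ge C'\ell^3K/\epsilon^2$, the theorem gives
\begin{equation}\label{eq:repair}
\Reg(T,\pi^\ES)\le L\cdot\Reg(\lceil T/L\rceil,\pi^\TS)+\epsilon\,\Db\,T.
\end{equation}
The first term on the right is the actual regret of Thompson sampling with each of its periods counted $L$ times. The Bayesian form of the claim withdrawn in \cite{lu} is \eqref{eq:repair} with $L=1$ and, up to logarithms, the same ensemble size. We do not determine whether $L=1$ is possible. The form conditional on $\theta$ is false, as Section \ref{se:cond} shows.

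A third result compares with the optimal policy at the same horizon.

\begin{thm}\label{thm:opt}
For every $\eta$-accurate policy $\pi$,
\[
\Reg(T,\pi)\le C\Big(\ell^{5/2}\sqrt{T\big(\sigma^2+\Db\,\Reg^*(T)\big)}+\ell^4\Db+\ell^{3/2}\eta\,\Db\,T\Big).
\]
\end{thm}

The leading term is the geometric mean of the optimal regret and the trivial bound $\Db T$. On any family of Gaussian problems where some policy has regret $\tilde O(T^\alpha)$ with $\alpha\in[0,1]$, Thompson sampling has regret $\tilde O(T^{(1+\alpha)/2})$. Section \ref{se:sharp} shows that this exponent is best possible for every $\alpha$. We have not optimized the powers of $\ell$, and the three theorems are of most interest when $\log K$ is small relative to $N$.

The appendix contains full proofs. We outline the argument first.

\medskip
\noindent{\it Sketch of Proof.}
Run the benchmark experiment $\Ex$ on the same $\theta$, hidden from the agent. Revealing $\Ex$ in period $t$ would move the agent's posterior mean by some vector $g_t$ and reduce its covariance by some matrix $V_t$. The expected regret of a Thompson sample would fall by exactly $\E[g_t^\top A^*]$. For Gaussian priors, additional data never increases that regret. A Thompson sample based on both sources is therefore at least as good as one based on $\Ex$ alone, and it remains to bound $\sum_t\E[g_t^\top A^*]$.

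Write $\|a\|_V=\sqrt{a^\top Va}$. A determinant identity bounds $\sum_t\|A_t\|_{V_t}^2$ in terms of the size of $\Ex$. This controls what $\Ex$ would teach about the actions that the agent selects. The difficulty is that $\Ex$ is adaptive and might concentrate its measurements on $A^*$. We rule this out by proving that, apart from a negligible term,
\[
\E[g^\top A^*]\le C\ell^{3/2}\,\E\|B\|_V,
\]
where $B$ has the law of $A^*$ and is independent of the experiment.

To prove this, draw $g'$ from $N(0,V)$. For every angle $\alpha$, the vector $\theta-(1-\cos\alpha)g+(\sin\alpha)g'$ has the same law as $\theta$. At $\alpha=\pi/2$ it is also independent of the experiment, and its maximizer $B$ turns out to be nearly optimal for $\theta$. For small $\alpha$, picking the better of $A^*$ and $B$ after the rotation gains about $\alpha\|A^*-B\|_V$, while the rotation costs about $\alpha^2g^\top A^*$. The expected maximum cannot change, so $A^*$ and $B$ must be close in $\|\cdot\|_V$.
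\qed

\section{Illustrative results}

This section applies the theorems and shows which of their features are necessary. Section \ref{se:gp} treats Gaussian processes, where Theorem \ref{thm:main} improves polynomially on the information-gain bound. Sections \ref{se:sharp} and \ref{se:cond} give lower bounds.

\subsection{Gaussian processes}\label{se:gp}

For Example \ref{ex:gp}, the analysis based on maximal information gain gives regret $\tilde O(T^{(\nu+d)/(2\nu+d)})$ \cite{srinivas,rvr14,vakili}, which is nearly linear when $\nu/d$ is small. Rates of $\tilde O(\sqrt T)$ have been obtained for sufficiently smooth processes \cite{scarlett,iwazaki,takeno} and, with a specialized algorithm, for Brownian motion \cite{wang}. Theorem \ref{thm:main} reduces the question to designing a noiseless search.

\begin{cor}\label{cor:gp}
In Example \ref{ex:gp}, for all $\nu>0$ and $d\ge1$, every $\eta$-accurate policy satisfies
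\[
\Reg(T,\pi)\le C_{d,\nu}\,\ell^{\,6+d/\nu}\big(1+\sigma\sqrt T+\eta T\big),
\]
where $C_{d,\nu}$ depends only on $d$ and $\nu$.
\end{cor}

The proof, in Appendix \ref{app:gp}, uses a branch-and-bound search in the spirit of \cite{grill}. It involves no further analysis of the policy.

\subsection{Gaussian bandits with informative actions}\label{se:sharp}

We add to Example \ref{ex:ind} some cheap actions that are never optimal, as in the examples of \cite{rvr18}.

\begin{prop}\label{prop:sharp}
For all integers $T\ge7$ and $1\le k\le T$, there is a problem with $\Db=O(\sqrt{\log T})$, $\ell=O(\log T)$ and $\sigma=T^{-4}$ for which
\[
\Reg^*(T)\le 3k^2/T\qquad\text{and}\qquad\Reg(T,\pi^\TS)\ge k/4 .
\]
\end{prop}

\begin{proof}
Let $\theta_1,\dots,\theta_k$ be independent $N(-u,1)$ variables with $\Pb(\theta_i>0)=1/T$, so that $1\le u\le\sqrt{2\log T}$. The actions are $0$, the basis vectors $e_i$, and the probes $T^{-2}e_i$. The bounds on $\Db$ and $\ell$ are immediate.

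Consider the policy that tries each probe once and then acts greedily. Since $\E[\max\{\theta_i,0\}]\le\Pb(\theta_i>0)/u\le1/T$, each probe has expected regret at most $k/T+u/T^2\le2k/T$. Afterwards each $\theta_i$ has posterior standard deviation at most $T^{-2}$, so each later period costs at most $k/T^2$. The total is at most $3k^2/T$.

Thompson sampling never selects a probe, and $p_t(e_i)\le1/T$ while $e_i$ is untried. Given any $\theta$, action $e_i$ is therefore still untried in period $t$ with probability at least $1-t/T$. Hence
\[
\Pb(A_t=e_i,\ e_i\text{ untried})=\Pb(A^*=e_i,\ e_i\text{ untried})\ge(1-t/T)\,\Pb(A^*=e_i).
\]
Selecting an untried $e_i$ has posterior expected regret at least $u\ge1$. Also $\Pb(A^*\ne0)\ge1-e^{-k/T}\ge k/(2T)$. Summing over $i$ and $t$ gives the lower bound.
\end{proof}

Thus Theorem \ref{thm:opt} is tight up to logarithms for every value of $\Reg^*(T)$ between $1/T$ and $T$. Some assumption on the prior is also needed. If $\theta$ is uniform on the standard basis of $\R^K$ and $\A$ is that basis, then one exact measurement identifies $\theta$. Yet every policy has regret of order $K$ over $K$ periods, so Theorem \ref{thm:main} fails.

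\subsection{Regret conditioned on the parameter}\label{se:cond}

The comparison between ensemble and Thompson sampling cannot hold separately for each $\theta$. The reason is under-exploration of the kind studied in \cite{phan}.

\begin{prop}\label{prop:cond}
For all $M$ and $T$, there is a two-action problem and a value of $\theta$ with $\Delta(\theta)>0$ such that
\[
\Reg(T,\pi^\ES,\theta)\ge\Delta(\theta)T/2\qquad\text{and}\qquad\Reg(T,\pi^\TS,\theta)\le2M\Delta(\theta).
\]
\end{prop}

\begin{proof}
Let $N=1$, $\A=\{0,1\}$ and $\sigma=1$. Take a Gaussian prior with unit variance that gives $(0,\infty)$ probability $1/(2M)$, and fix $\theta>0$. With probability at least $1/2$ all initial models are negative. Ensemble sampling then selects action $0$ forever, because that action changes no model. Thompson sampling selects action $0$ on average $2M-1$ times before it first tries action $1$. The probability that it later returns to action $0$ within the horizon tends to zero as $\theta\to\infty$. A large $\theta$ therefore satisfies both bounds.
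\end{proof}

With $\epsilon=1/4$, $M=O(\log T)$ and $T$ large, this contradicts Theorem 3 of \cite{lu} as originally stated.

\section{Conclusion}

Under a Gaussian prior, the data gathered by Thompson sampling is nearly as useful as the data of any much shorter experiment, however that experiment is designed. This property survives small errors in the action probabilities. It therefore allows ensemble sampling to be compared with Thompson sampling, and both with the optimal policy, without showing that any two trajectories stay close.

The necessity of the slowdown in \eqref{eq:repair} remains open, as do the correct powers of $\ell$. Our rotation argument uses Gaussian structure in an essential way. An analogue for log-concave priors would be a natural step toward the nonlinear models that motivate ensemble sampling.

\appendix

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:curve} and \ref{thm:opt}}

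Let $\beta=2\sqrt\ell>2$ and $D=\max_{a,b\in\A}\|a-b\|_{\Sigma_0}>0$. We repeatedly use the fact that a Gaussian variable $Y$, whatever its mean, satisfies
\begin{equation}\label{eq:abs}
\E|Y|\ge\sqrt{2/\pi}\,\sqrt{\mathrm{Var}(Y)}.
\end{equation}
This fact and the Gaussian Poincar\'e inequality give, respectively,
\begin{equation}\label{eq:D}
D\le\sqrt{\pi/2}\;\Db,\qquad \E[\Delta(\theta)^2]\le\Db^2+D^2\le4\Db^2.
\end{equation}

We begin with four lemmas about a single experiment $\Ex$. They will be applied to posteriors, so in these lemmas $\theta\sim N(\mu,\Sigma)$ for arbitrary $\mu$ and $0\preceq\Sigma\preceq\Sigma_0$. Ties in the definition of $A^*$ are broken by a fixed rule, and $a_0$ is any fixed point in the convex hull of $\A$. Define
\[
g=\E[\theta\mid\Ex]-\mu,\qquad V=\Sigma-\Cov[\theta\mid\Ex].
\]
Suppose the posterior covariance before measurement $i$ is $P$. By the Kalman update, that measurement subtracts the matrix
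\begin{equation}\label{eq:kalman}
\frac{Px_ix_i^\top P}{\sigma_i^2+\|x_i\|_P^2}
\end{equation}
from the covariance, where $0/0=0$. Given the past, it adds to the posterior mean a centered Gaussian vector with this same covariance. Consequently $\theta$ is $N(\mu+g,\Sigma-V)$ given $\Ex$, we have $\E[g]=0$ and $0\preceq V\preceq\Sigma$, and the rank of $V$ is at most the number of measurements. Conditioning on one measurement at a time also gives
\begin{equation}\label{eq:mgf}
\E\exp\big(z^\top g-\tfrac12z^\top Vz\big)=1\qquad\text{for all }z\in\mathbb C^N.
\end{equation}
Let $g'$ be a random vector that is $N(0,V)$ given $(\theta,\Ex)$, and put
\[
\theta_\alpha=\theta-(1-\cos\alpha)\,g+(\sin\alpha)\,g'.
\]

\begin{lemma}\label{le:rot}
For every $\alpha$, $\theta_\alpha\sim N(\mu,\Sigma)$. The vector $\theta_{\pi/2}$ is independent of $\Ex$. Moreover, $\E[g^\top A^*]\ge0$.
\end{lemma}

\begin{proof}
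Given $\Ex$, the vector $\theta_\alpha$ is Gaussian with mean $\mu+(\cos\alpha)g$ and covariance $\Sigma-(\cos^2\alpha)V$. For $\alpha=\pi/2$ this law does not depend on $\Ex$. In general, for $\lambda\in\R^N$,
\[
\E\big[e^{i\lambda^\top\theta_\alpha}\big]
=e^{i\lambda^\top\mu-\frac12\|\lambda\|_\Sigma^2}\;\E\exp\big(i(\cos\alpha)\lambda^\top g+\tfrac12(\cos^2\alpha)\|\lambda\|_V^2\big),
\]
and the last expectation is $1$ by \eqref{eq:mgf} with $z=i(\cos\alpha)\lambda$. Finally, $\theta_\pi=\theta-2g$, so
\[
\E[\theta^\top A^*]=\E\big[\max_a\theta_\pi^\top a\big]\ge\E[\theta^\top A^*]-2\,\E[g^\top A^*].\qedhere
\]
\end{proof}

The next lemma is a maximal inequality, proved by the method of mixtures \cite{delapena}.

\begin{lemma}\label{le:max}
Let $X$ be $g$ or $g'$, and let $B$ be any random action, possibly dependent on $X$ and $V$. Then
\[
\E[X^\top B]\le\beta\big(\E\|B-a_0\|_V+2D/T\big).
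\]
\end{lemma}

\begin{proof}
For $a\in\A$ let $X_a=X^\top(a-a_0)$ and $v_a=\|a-a_0\|_V^2\le D^2$. For either choice of $X$, we have $\E\exp(\lambda X_a-\lambda^2v_a/2)=1$ for all real $\lambda$. Let $y=D/T$. Integrating over $\lambda\sim N(0,y^{-2})$ gives
\[
\E\bigg[\frac{y}{\sqrt{v_a+y^2}}\exp\Big(\frac{X_a^2}{2(v_a+y^2)}\Big)\bigg]=1.
\]
Let $Z=\max_a|X_a|/\sqrt{v_a+y^2}$. Since $\sqrt{v_a+y^2}\le\sqrt2D$, we get $\E[e^{Z^2/2}]\le\sqrt2KT$. Markov's inequality then gives
\[
\E[(Z-\beta)_+]\le\sqrt2KTe^{-\beta^2/2}/\beta\le1/(2T).
\]
Now $X_B\le\beta(\sqrt{v_B}+y)+\sqrt2D(Z-\beta)_+$. Taking expectations and using $\E[X^\top a_0]=0$ proves the lemma.
\end{proof}

A small rotation lets us bound $\E[g^\top A^*]$ through any nearly optimal action that is uncorrelated with $g$.

\begin{lemma}\label{le:comp}
If a random action $B$ satisfies $\E[g^\top B]=0$, then
\[
\E[g^\top A^*]\le7\beta^2\,\E[\theta^\top(A^*-B)]+2\beta\big(\E\|B-a_0\|_V+2D/T\big).
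\]
\end{lemma}

\begin{proof}
Write $G=\E[g^\top A^*]\ge0$, $\gamma=\E[\theta^\top(A^*-B)]\ge0$ and $u=\E\|B-a_0\|_V+2D/T$. Form $\theta_\alpha$ with a fresh vector $g'$ that is $N(0,V)$ given $(\theta,\Ex,B)$, and choose $\alpha\in(0,\pi/2)$ with $\sin\alpha=1/(3\beta)$. By Lemma \ref{le:rot} and the identity $2\max\{x,y\}=x+y+|x-y|$,
\[
2\,\E[\theta^\top A^*]=2\,\E\big[\max_a\theta_\alpha^\top a\big]\ge\E[\theta_\alpha^\top(A^*+B)]+\E|\theta_\alpha^\top(A^*-B)|.
\]
The first term on the right equals $\E[\theta^\top(A^*+B)]-(1-\cos\alpha)G$. Given $(\theta,\Ex,B)$, the variable in the second term is Gaussian with standard deviation $(\sin\alpha)\|A^*-B\|_V$. By \eqref{eq:abs} and $1-\cos\alpha\le\sin^2\alpha$,
\[
\sqrt{2/\pi}\,(\sin\alpha)\,\E\|A^*-B\|_V\le\gamma+(\sin^2\alpha)\,G.
\]
Lemma \ref{le:max} applied to $A^*$, together with the triangle inequality, now yields
\[
G\le\beta\,\E\|A^*-B\|_V+\beta u\le\sqrt{\pi/2}\,\big(3\beta^2\gamma+G/3\big)+\beta u.
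\]
Since $\sqrt{\pi/2}<1.26$, this gives $0.58\,G\le3.78\,\beta^2\gamma+\beta u$, which implies the claim.
\end{proof}

We can now prove the decoupling inequality. On its right side, the action is drawn independently of the experiment.

\begin{lemma}\label{le:dec}
With $p(a)=\Pb(A^*=a)$,
\[
\E[g^\top A^*]\le9\beta^3\Big(\sum_{a\in\A}p(a)\,\E\|a-a_0\|_V+2D/T\Big).
\]
\end{lemma}

\begin{proof}
Let $B$ be the optimal action for $\theta_{\pi/2}=\theta-g+g'$. By Lemma \ref{le:rot}, $B$ has law $p$ and is independent of $\Ex$. Hence $\E[g^\top B]=0$, and the quantity in parentheses equals $u=\E\|B-a_0\|_V+2D/T$. Because $\theta_{\pi/2}$ and $\theta$ have the same expected maximum, Lemma \ref{le:max} gives
\[
\E[\theta^\top(A^*-B)]=\E[(\theta_{\pi/2}-\theta)^\top B]=\E[g'^\top B]\le\beta u.
\]
By Lemma \ref{le:comp}, $\E[g^\top A^*]\le(7\beta^3+2\beta)u\le9\beta^3u$.
\end{proof}

We return to the prior $N(\mu_0,\Sigma_0)$. For any data $\mathcal D$, define
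\[
r(\mathcal D)=\E\big[(\theta-\E[\theta\mid\mathcal D])^\top A^*\big].
\]
An action drawn independently from the law of $A^*$ given $\mathcal D$ has expected reward $\E[\E[\theta\mid\mathcal D]^\top A^*]$. So $r(\mathcal D)\ge0$ is the expected regret of one Thompson sample based on $\mathcal D$.

\begin{lemma}\label{le:r}
For every experiment $\Ex$, we have $r(\Ex)\le28\ell\,\rho(\Ex)+4\beta D/T$. If $\Ex'$ consists of $\Ex$ followed by a further experiment, then $r(\Ex')\le r(\Ex)$.
\end{lemma}

\begin{proof}
Condition on $\Ex$, so that $\theta$ is Gaussian. For the first claim, apply Lemma \ref{le:comp} to the experiment that measures every coordinate of $\theta$ exactly, for which $g=\theta-\E[\theta\mid\Ex]$. Take both $B$ and $a_0$ to be the greedy action given $\Ex$, and average over $\Ex$. For the second claim, $r(\Ex)-r(\Ex')=\E[(\E[\theta\mid\Ex']-\E[\theta\mid\Ex])^\top A^*]$, which is nonnegative by Lemma \ref{le:rot}.
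\end{proof}

Now fix an $\eta$-accurate policy $\pi$ and an experiment $\Ex$. Run both on the same $\theta$, with independent seeds and noise. Given $H_t$, the procedure $\Ex$ is an experiment on a $N(\mu_t,\Sigma_t)$ vector. Given $\Ex$, the first $t$ periods of $\pi$ likewise form an experiment. Since the seed of $\pi$ is independent of $\theta$ given $H_t$, the action $A_t$ is independent of $(\theta,\Ex)$ given $H_t$. Define
\[
g_t=\E[\theta\mid H_t,\Ex]-\mu_t,\quad S_t=\Cov[\theta\mid H_t,\Ex],\quad V_t=\Sigma_t-S_t,\quad \bar a_t=\E[A_t\mid H_t].
\]
By this conditional independence and Jensen's inequality,
\begin{equation}\label{eq:center}
\E\|A_t-\bar a_t\|_{V_t}\le2\,\E\|A_t\|_{V_t}.
\end{equation}

\begin{lemma}\label{le:master}
We have
\[
\Reg(T,\pi)\le T\,r(\Ex)+9\beta^3\sum_{t=1}^{T-1}\E\|A_t-\bar a_t\|_{V_t}+C\ell^{3/2}\Db\,(1+\eta T).
\]
\end{lemma}

\begin{proof}
Period $0$ contributes at most $\Db$. Fix $t\ge1$ and let $\delta_t=d_{\rm TV}(q_t,p_t)$. The range of $a\mapsto\mu_t^\top a$ is at most $\E[\Delta(\theta)\mid H_t]$. By the Cauchy--Schwarz inequality and \eqref{eq:D},
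\[
\E[\theta^\top(A^*-A_t)]=r(H_t)+\E\sum_a(p_t(a)-q_t(a))\mu_t^\top a\le r(H_t)+\E[\delta_t\Delta(\theta)]\le r(H_t)+2\eta\Db.
\]
By the definition of $r$ and the second part of Lemma \ref{le:r},
\[
r(H_t)=r(H_t,\Ex)+\E[g_t^\top A^*]\le r(\Ex)+\E[g_t^\top A^*].
\]
Let $\psi_t(a)=\E[\|a-\bar a_t\|_{V_t}\mid H_t]\in[0,D]$. Lemma \ref{le:dec}, applied given $H_t$ with $a_0=\bar a_t$, shows that
\[
\E[g_t^\top A^*\mid H_t]\le9\beta^3\Big(\sum_ap_t(a)\psi_t(a)+\frac{2D}T\Big)\le9\beta^3\Big(\sum_aq_t(a)\psi_t(a)+D\delta_t+\frac{2D}T\Big).
\]
Here $\E\sum_aq_t(a)\psi_t(a)=\E\|A_t-\bar a_t\|_{V_t}$ and $\E[\delta_t]\le\eta$. Summing over $t$ and using \eqref{eq:D} completes the proof.
\end{proof}

To bound the remaining sum, we use a two-covariance version of the log-determinant argument of \cite{srinivas}. Define
\[
\iota_t=\log\frac{\sigma^2+\|A_t\|_{\Sigma_t}^2}{\sigma^2+\|A_t\|_{S_t}^2}\ge0,\qquad\I=\E\sum_{t=1}^{T-1}\iota_t,\qquad s_t=\max_{a\in\A}\|a\|_{\Sigma_t}.
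\]
The inequality $x\le-\log(1-x)$ gives
\begin{equation}\label{eq:iota}
\|A_t\|_{V_t}^2\le\iota_t\big(\sigma^2+\|A_t\|_{\Sigma_t}^2\big).
\end{equation}
For $t\ge1$, let $b$ be the average of $A_0,\dots,A_{t-1}$. Then $\Sigma_t^{-1}\succeq t\sigma^{-2}bb^\top$, so
\begin{equation}\label{eq:st}
\|b\|_{\Sigma_t}\le\sigma/\sqrt t\qquad\text{and}\qquad s_t\le D+\sigma/\sqrt t.
\end{equation}
In the same way, $\|A_{t-1}\|_{\Sigma_t}\le\sigma$.

\begin{lemma}\label{le:info}
If $\Ex$ has size at most $n$, then $\I\le2\ell n$. If $\Ex$ consists of $n$ periods of a policy, with actions $A'_0,\dots,A'_{n-1}$, then for every $\tau<T$,
\[
\sum_{t=\tau}^{T-1}\iota_t\le\sum_{i=0}^{n-1}\log\Big(1+\frac{\|A'_i\|_{P_i}^2}{\sigma^2}\Big),\qquad\text{where }P_i=\Big(\Sigma_\tau^{-1}+\sigma^{-2}\sum_{j<i}A'_jA_j'^\top\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the matrix with rows $A_\tau^\top/\sigma,\dots,A_{T-1}^\top/\sigma$. Both $\Sigma_t$ and $S_t$ evolve by subtracting \eqref{eq:kalman} with direction $A_t$ and noise level $\sigma$. The determinant of a covariance matrix is the product of the successive conditional variances, so on every sample path
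\[
\sum_{t=\tau}^{T-1}\iota_t=\log\det(I+U\Sigma_\tau U^\top)-\log\det(I+US_\tau U^\top).
\]
Both matrices dominate $I$, and their difference $UV_\tau U^\top$ is positive semidefinite with norm at most $Ts_\tau^2/\sigma^2$. The sum is therefore at most $\mathrm{rank}(V_\tau)\log(1+Ts_\tau^2/\sigma^2)$. For $\tau=1$, the logarithm is at most $2\ell$ by \eqref{eq:D} and \eqref{eq:st}. Taking expectations proves the first claim.

In the second case $S_\tau$ is invertible, and the same identity reads
\[
\sum_{t=\tau}^{T-1}\iota_t=\log\frac{\det\Sigma_\tau}{\det S_\tau}-\log\frac{\det\Sigma_T}{\det S_T}\le\log\frac{\det P_0}{\det P_n}.
\]
The matrix determinant lemma turns the right side into the stated sum.
\end{proof}

\begin{lemma}\label{le:sum}
For every experiment $\Ex$,
\[
\Reg(T,\pi)\le C\Big(\ell\,T\rho(\Ex)+\ell^{3/2}\sigma\sqrt{\I T}+\ell^3\Db\,\I+\ell^{3/2}\Db\,(1+\eta T)\Big).
\]
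\end{lemma}

\begin{proof}
For $t\ge1$ let $w_t=\|A_t-A_{t-1}\|_{\Sigma_t}\le D$. Then $\|A_t\|_{\Sigma_t}\le\sigma+w_t$, so \eqref{eq:iota} gives $\|A_t\|_{V_t}\le\sqrt{\iota_t}\,(2\sigma+w_t)$. Applying \eqref{eq:abs} given $(H_t,A_t)$,
\[
\sqrt{2/\pi}\;\E[w_t]\le\E|\theta^\top(A_t-A_{t-1})|\le\E[\theta^\top(A^*-A_t)]+\E[\theta^\top(A^*-A_{t-1})].
\]
Together with \eqref{eq:D}, this yields $\sum_{t\ge1}\E[w_t^2]\le4\Db\,\Reg(T,\pi)$. By the Cauchy--Schwarz inequality,
\[
\sum_{t=1}^{T-1}\E\|A_t\|_{V_t}\le2\sigma\sqrt{\I T}+2\sqrt{\I\,\Db\,\Reg(T,\pi)}.
\]
Insert this and \eqref{eq:center} into Lemma \ref{le:master}. The term that contains the regret satisfies
\[
36\beta^3\sqrt{\I\,\Db\,\Reg(T,\pi)}\le\tfrac12\Reg(T,\pi)+648\,\beta^6\Db\,\I.
\]
Rearranging and bounding $r(\Ex)$ by Lemma \ref{le:r} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{le:sum} to an experiment of size at most $n$, use $\I\le2\ell n$, and take the infimum over such experiments.
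\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
Let $\Ex$ be the first $n$ periods of $\pi'$. If $\pi'=\pi^\TS$, the second part of Lemma \ref{le:r} shows that $r(\Ex)$ is at most the expected regret of $\pi'$ in each of these periods, so $r(\Ex)\le\Reg(n,\pi')/n$. For any $\pi'$, the greedy action given $\Ex$ is at least as good in expectation as each action that $\pi'$ has taken. Hence
\begin{equation}\label{eq:rho}
\rho(\Ex)\le\Reg(n,\pi')/n,
\end{equation}
and the first part of Lemma \ref{le:r} applies. In view of Lemma \ref{le:master}, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{t=1}^{T-1}\E\|A_t-\bar a_t\|_{V_t}\le CD\sqrt{\ell nT}.
\end{equation}

Let $\tau=\lceil\sigma^2/D^2\rceil$. For $1\le t<\tau$, \eqref{eq:st} gives $s_t\le2\sigma/\sqrt t$. The matrix $V_t$ is a sum of $n$ terms of the form \eqref{eq:kalman} with $P\preceq\Sigma_t$, $x_i\in\A$ and $\sigma_i=\sigma$. By the Cauchy--Schwarz inequality,
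\[
\|A_t-\bar a_t\|_{V_t}^2\le nD^2s_t^2/\sigma^2\le4D^2n/t.
\]
These periods contribute at most $4D\sqrt{nT}$ to \eqref{eq:goal}.

For $t\ge\tau$ we have $s_t\le2D$. By \eqref{eq:iota} and the second part of Lemma \ref{le:info},
\[
\sum_{t=\tau}^{T-1}\|A_t\|_{V_t}^2\le n(\sigma^2+4D^2)\log\Big(1+\frac{4D^2}{\sigma^2}\Big)\le4D^2n\Big(1+\log\Big(1+\frac{4D^2}{\sigma^2}\Big)\Big)\le C\ell D^2n.
\]
Then \eqref{eq:center} and the Cauchy--Schwarz inequality complete the proof of \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Fix any policy $\pi'$, with actions $A'_i$ and posterior covariances $\Sigma'_i$. Let $\gamma_i=\E[\theta^\top(A^*-A'_i)]$ and $\Gamma=\Reg(T,\pi')\in(0,\Db T]$. Let $\Ex$ be the first $n$ periods of $\pi'$, where
\[
n=\Big\lceil\sqrt{T\Gamma/(\ell^3\Db)}\,\Big\rceil\le T.
\]
We first show that a policy with small regret gathers little information. For $i\ge1$, let $b_i$ be the average of $A'_0,\dots,A'_{i-1}$, and let $w'_i=\|A'_i-b_i\|_{\Sigma'_i}\le D$. By \eqref{eq:st}, $\|A'_i\|_{\Sigma'_i}\le w'_i+\sigma/\sqrt i$. By \eqref{eq:abs},
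\[
\sqrt{2/\pi}\;\E[w'_i]\le\E|\theta^\top(A'_i-b_i)|\le\gamma_i+\Gamma/i.
\]
Apply the second part of Lemma \ref{le:info} with $\tau=1$. Its term $i=0$ is at most $2\ell$, and $P_i\preceq\Sigma'_i$, so
\[
\I\le2\ell+\sum_{i=1}^{n-1}\Big(\frac{2D\,\E[w'_i]}{\sigma^2}+\frac2i\Big)\le C\ell\Big(1+\frac{\Db\,\Gamma}{\sigma^2}\Big).
\]
In Lemma \ref{le:sum}, use \eqref{eq:rho} in the first term, this bound on $\I$ in the second, and $\I\le2\ell n$ in the third. We obtain
\[
\Reg(T,\pi)\le C\Big(\frac{\ell\,T\Gamma}{n}+\ell^2\sqrt{T(\sigma^2+\Db\,\Gamma)}+\ell^4\Db\,n+\ell^{3/2}\eta\,\Db\,T\Big).
\]
By the choice of $n$, the first and third terms add up to at most $2\ell^{5/2}\sqrt{T\Db\,\Gamma}+\ell^4\Db$. Taking the infimum over $\pi'$ proves the theorem.
\end{proof}

\section{Proof of Corollary \ref{cor:gp}}\label{app:gp}

In this appendix, constants may depend on $d$ and $\nu$. A \emph{level-$j$ cube} is a half-open dyadic cube of side $h=2^{-j}$ that meets $\X$. Each level has at most $K$ such cubes. Let $k=\lceil\nu\rceil$. For a cube $Q$, let $\hat f_Q$ be the polynomial of degree at most $k$ in each variable that interpolates $f$ at the $(k+1)^d$ nodes of the uniform grid on the closure of $Q$.

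\begin{lemma}\label{le:interp}
There is a constant $C_1$ such that, for every level-$j$ cube $Q$ and every $x\in Q$, the standard deviation of $f(x)-\hat f_Q(x)$ is at most $C_1h^\nu$.
\end{lemma}

\begin{proof}
The error is a linear combination, with bounded coefficients, of values of $f$ on the closure of $Q$, and this combination vanishes on polynomials of total degree at most $k$. By Taylor's theorem, its value on $y\mapsto e^{i\omega^\top y}$ has modulus at most $C\min\{1,h|\omega|\}^{k+1}$. Since $k+1>\nu>0$, its variance is at most
\[
C\int_{\R^d}\min\{1,h|\omega|\}^{2k+2}\,|\omega|^{-2\nu-d}\,d\omega=C_1^2h^{2\nu}.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:ties}
There is a constant $c>0$ such that, at every level, the expected number of cubes that contain some $x\in\X$ with $f(x)\ge\max_\X f-ch^\nu/\beta$ is at most $2^d(e^2+1)$.
\end{lemma}

\begin{proof}
Divide the cubes into $2^d$ classes according to the parities of their integer coordinates, and fix one class. Let $\varphi$ be a smooth function that equals $1$ on $[0,1]^d$ and is supported in $(-\frac12,\frac32)^d$. Its rescaled translates $\varphi_Q$, for $Q$ in the class, have disjoint supports.

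The reproducing kernel Hilbert space of $f$ is the Sobolev space of order $\nu+d/2$, with a proportional norm $\|\cdot\|_{\mathcal H}$. For some $c>0$ and all real coefficients $w_Q$,
\[
\Big\|\sum_Qw_Q\varphi_Q\Big\|_{\mathcal H}^2\le c^{-2}h^{-2\nu}\sum_Qw_Q^2.
\]
For unit cubes, this follows by bounding the norm with a Sobolev norm of integer order, whose square is additive over disjoint supports. Shrinking space by the factor $h\le1$ multiplies the squared norm by at most $h^{-2\nu}$, which gives the general case.

For any finite linear combination $\Lambda$ of point evaluations, we therefore have
\[
\mathrm{Var}(\Lambda f)=\sup_{\|F\|_{\mathcal H}\le1}(\Lambda F)^2\ge c^2h^{2\nu}\sum_Q(\Lambda\varphi_Q)^2.
\]
So on $\X$ we may write $f=\tilde f+ch^\nu\sum_Qz_Q\varphi_Q$, where the $z_Q$ are standard normal variables, independent of each other and of $\tilde f$.

Condition on everything except $z_Q$. There is a threshold $\tau_Q\in[-\infty,\infty)$ such that $Q$ contains the best point of its class exactly when $z_Q\ge\tau_Q$. The cube $Q$ is counted in the lemma only if $z_Q\ge\tau_Q-1/\beta$. For a standard normal $z$ and any $\tau$,
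\[
\Pb(z\ge\tau-1/\beta)\le e^2\,\Pb(z\ge\tau)+e^{-\beta^2/2}.
\]
For $\tau\le\beta+1$, this holds because the normal hazard rate is at most $\beta+2\le2\beta$ on $(-\infty,\tau]$. For larger $\tau$, it is the Gaussian tail bound. Almost surely only one cube is best in its class, so the class contributes at most $e^2+Ke^{-\beta^2/2}\le e^2+1$.
\end{proof}

We now construct the experiment. Let $J=\lceil(\log_2T)/\nu\rceil$ and $\epsilon_j=C_1\beta2^{-j\nu}$. Include in $\theta$ the values of $f$ at the nodes of all cubes of levels $0,\dots,J$, which changes neither the regret nor the accuracy of the policy. Initially the level-$0$ cube is active. At each level $j\le J$, measure $f$ exactly at the nodes of every active cube $Q$, and compute its score $\max_{x\in Q\cap\X}\hat f_Q(x)$. Retain the cubes whose score is within $2\epsilon_j$ of the largest, and make their children the active cubes of the next level.

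Call the outcome \emph{good} if $|f(x)-\hat f_Q(x)|\le\epsilon_j$ for all $j\le J$, all level-$j$ cubes $Q$ and all $x\in Q\cap\X$. By Lemma \ref{le:interp}, this fails with probability at most $2K(J+1)e^{-\beta^2/2}\le(J+1)/(KT^2)$. On a good outcome, the cube that contains the optimum is always retained, and every retained level-$j$ cube contains a point of $\X$ whose value is within $4\epsilon_j$ of optimal.

Let $m$ be the least nonnegative integer with $c\,2^{m\nu}\ge4C_1\beta^2$, so that $2^{md}\le C\ell^{d/\nu}$. A level $j<m$ has at most $2^{md}$ cubes. For $j\ge m$, on a good outcome, the level-$(j-m)$ ancestor of each retained cube is counted in Lemma \ref{le:ties}, and it has at most $2^{md}$ descendants at level $j$. On any outcome, the experiment makes at most $CK(J+1)$ measurements. Its size is therefore at most
\[
C(J+1)\ell^{d/\nu}+C(J+1)^2/T^2\le C\ell^{1+d/\nu}.
\]

On a good outcome, the point that attains the largest score at level $J$ is within $2\epsilon_J\le2C_1\beta/T$ of optimal. By \eqref{eq:D}, the Cauchy--Schwarz inequality and $\Db\le2\sqrt{2\log K}$, the other outcomes contribute at most $2\Db\sqrt{J+1}/T\le C\ell/T$ to its expected regret. Hence $\rho_n\le C\ell/T$ for $n=C\ell^{1+d/\nu}$, and Theorem \ref{thm:main} gives the corollary.
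\qed

\end{document}
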